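# Matching a Hidden Clustering with Nearly Linearly Many Same-Cluster Queries

Claude

*Autonomous unpublished manuscript*

**Abstract.** An oracle knows an arbitrary partition of a data set into $K$ clusters and tells whether two points lie in the same one. Algorithms in this model usually label sample points, which takes $\Omega(K^2)$ queries. We show that nearly linearly many queries suffice to compete with the hidden partition. For Euclidean $K$-means and fixed $\epsilon>0$, a polynomial-time algorithm makes $O(K\log^3K)$ queries and returns $K$ centers costing at most $1+1/e+\epsilon$ times the hidden partition. For metric $K$-median the same ratio takes $O(K\log^3 n)$ queries. If $K$ is unknown, we obtain the same ratio with $(1+\epsilon)K$ centers and a query count that is optimal up to logarithmic factors. For clusters of bounded size, a linear number of queries gives an approximation scheme for maximizing any nonnegative objective that is a sum over clusters.

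## 1 Introduction

Good clusterings are hard to compute, but a domain expert can often tell whether two objects belong together. Ashtiani et al. [4] modeled such an expert as a *same-cluster oracle*. Ailon et al. [1] showed that an oracle for an optimal $K$-means clustering yields a $(1+\epsilon)$-approximation with $O(K^9/\epsilon^4)$ queries, and a $24$-approximation with $O(K^2\log K)$ queries. They also proved that beating some constant ratio needs $K/\mathrm{polylog}\,K$ queries under the Exponential Time Hypothesis.

Li, Song and Zhang [17] argued that an expert's clustering need not optimize anything, and that its number of clusters is rarely known. Their query bound is cubic in the number of clusters when all clusters are recovered. Two issues remain.

1. These algorithms label a point by comparing it with a representative of each known cluster. Setting up $K$ representatives already takes $\binom K2$ queries.
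2. No method can learn the hidden clusters much faster. Pair up $2K$ orthonormal points at random. An accurate centroid identifies its pair, and finding the pairs takes $\Omega(K^2)$ queries.

We ask what can be done with only polylogarithmically many queries per cluster. Although the expert's clustering cannot be learned, a nearly equally good one can be found. The queries are used only to remove the obstacles to rounding a linear program.

**Problem Setup.** The input is a set $X$ of points with positive weights $w_x$. We treat two settings together.

- **Means.** $X$ lies in a Euclidean space, centers are unrestricted, and $p=2$. Put $\ell=\log(2K)$.
- **Median.** $X$ lies in an $n$-point metric space, any point of which may be a center, and $p=1$. Put $\ell=\log(2n)$.

**Definition 1 (cost).** Let $\phi(x,C)=\min_{c\in C}d(x,c)^p$ and $\Phi(Y,C)=\sum_{x\in Y}w_x\phi(x,C)$. A partition $P=\{X_1,X_2,\dots\}$ has cost $\Phi(P)=\sum_i\min_c\Phi(X_i,c)$.

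The oracle answers according to an arbitrary partition $P$, whose parts are the *true clusters*. We seek centers $C$ with $\Phi(X,C)$ close to or below $\Phi(P)$. When $P$ is optimal, this is the usual approximation problem.

A guarantee for every individual centroid is impossible in this generality. Place $|X|-1$ points extremely near $0$ and one point at $1$. Let the second of two clusters consist of the point at $1$, either alone or with one random companion. Locating its centroid takes $\Omega(|X|)$ queries. The per-centroid guarantee of [17] therefore needs some restriction on $P$, and we do not rely on it.

**Our Contributions.**

- Given $K$, we find $K$ centers of cost at most $(1+1/e+\epsilon)\Phi(P)$ with $O_\epsilon(K\ell^3)$ queries (Theorem 10). The ratio is $1+\epsilon$ if the true clusters have bounded size.
- Without knowing $K$, we obtain the ratio $1+1/e+\epsilon$ with $(1+\epsilon)K$ centers and $O_\epsilon(K\ell^5)$ queries (Theorem 11). Here $\Omega(K)$ queries are necessary, and insisting on at most $K$ centers would require $\Omega(K^2)$ (Theorem 12).
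- For true clusters of size at most $h$ and any nonnegative cluster values, $O_{h,\epsilon}(|X|)$ queries recover a $1-\epsilon$ fraction of the value of $P$ (Theorem 4).

For comparison, $1+1/e<1.368$. Without an oracle, metric $K$-median is hard to approximate within $1.631$ under the Unique Games Conjecture, even when every point may be a center [3]. For Euclidean $K$-means, a recent oracle-free algorithm has ratio $3+\ln2+\epsilon$ [2], and ratios below $1+1/e$ are hard under the Johnson Coverage Hypothesis [7]. The third problem contains $h$-set packing, which is NP-hard to approximate within $\Omega(h/\log h)$ [11].

We do not prove that $1+1/e$ is the best ratio for nearly linearly many queries. The dependence on $\epsilon$ is very large, both in the query bounds and in the exponent of the running time.

**Related Work.** Chien et al. [6] improved the bound of [1] when no cluster is small. Gamlath et al. [10] added accuracy guarantees and treated finite metrics. Both obtain the ratio $1+\epsilon$ with at least quadratically many queries.

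Letting a linear program choose the queries is an idea from stochastic packing [18]. We count queries with the projection argument familiar from online learning. Our rounding is the random greedy form [20] of the Rödl nibble [19]. Part (a) of Lemma 3 is essentially Kahn's theorem on fractional matchings [14]. We give a full proof because we also need the coverage estimate in part (b).

Lemma 5 adapts sensitivity sampling [9] and the separate treatment of distant cells in [8]. Data points serve as backup centers in [3]. Removing surplus centers by distinguishing separated clusters from cheap ones is in the spirit of [5, 16].

## 2 Preliminaries

We assume that $\epsilon$ is below a small absolute constant and that $1/\epsilon$ is an integer. Constants in $O(\cdot)$ are absolute unless a subscript says otherwise. Inputs are rational, and random variables are sampled exactly. For $a,b\ge0$ and $p\in\{1,2\}$ we freely use
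$$(a+b)^p\le2(a^p+b^p),\qquad (a+b)^p\le(1+\epsilon)a^p+(2/\epsilon)b^p .$$

For a finite point set $Z$, define the *candidate centers* $\mathrm{Cand}(Z)$ as follows. For means, they are the averages of $1/\epsilon$ points of $Z$, with repetition. For median, they are all points of the metric space.

**Lemma 1 ([12]).** For any weighted $Y\subseteq Z$, some $c\in\mathrm{Cand}(Z)$ satisfies $\Phi(Y,c)\le(1+\epsilon)\min_{c'}\Phi(Y,c')$.

We use two further known facts. Both weighted clustering problems have polynomial-time $O(1)$-approximations [13]. Convex quadratic programs can be solved exactly in polynomial time [15].

## 3 Basic Algorithm

**Algorithm.** Let $V$ be a set of elements, each belonging to a true cluster. We are given a list of *configurations* $q$, each with a set $H_q\subseteq V$ of size at most $h$. These sets may repeat or be empty.

A *fractional partition* is a vector $y\ge0$ with $\sum_{q:\,v\in H_q}y_q=1$ for all $v\in V$. Its *pair marginals* are
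$$z_{uv}=\sum_{q:\,u,v\in H_q}y_q\qquad(u\ne v).$$
We call $y$ *$\theta$-spread* if every pair marginal equals $1$ or is less than $\theta$. The relation $z_{uv}=1$ is transitive, and we call its classes *blocks*. Each $H_q$ with $y_q>0$ is a union of blocks, and $|q|$ denotes their number.

The first procedure finds a spread point in a polytope $\Pi$ of fractional partitions. The polytope is given by linear constraints, possibly with auxiliary variables.

> **Algorithm 1: Spread$(\Pi,\theta)$**
> 1. If $\Pi$ is empty, fail. Otherwise find $y\in\Pi$ minimizing $\sum_{\{u,v\}}z_{uv}^2$.
> 2. If every unqueried pair has $z_{uv}<\theta$, return $y$.
> 3. Query a new pair with $z_{uv}\ge\theta$. Add the constraint $z_{uv}=1$ to $\Pi$ after a yes, and $z_{uv}=0$ after a no. Go to step 1.

The second procedure rounds a spread point without queries.

> **Algorithm 2: Round$(y,\eta)$**
> 1. Initially all blocks are free. Time $s$ runs from $0$ to $1-\eta$.
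> 2. Each $q$ has an independent Poisson clock of rate $y_q(1-s)^{-|q|}$.
> 3. When $q$ rings and all its blocks are free, select $q$. Its blocks are then no longer free.

**Analysis.** The proofs are in Appendix A. Call $\Pi$ *admissible* if the following holds for every partition $\mathcal B$ of $V$ that refines the true clusters and has parts of size at most $h$. Some $y\in\Pi$ is supported on configurations whose sets are unions of parts of $\mathcal B$ and lie within single true clusters.

**Lemma 2.** Spread makes at most $h|V|/\theta^2+1$ queries. Any output is $\theta$-spread, and each of its blocks lies within a true cluster. Spread does not fail if $\Pi$ is admissible.

Let $\xi_q$ be the number of times Round selects $q$. It can exceed $1$ only if $H_q$ is empty.

**Lemma 3.** For every $h$ and $\eta\in(0,1/2)$ there are $\theta>0$ and $M_0$ such that the following hold for every $\theta$-spread $y$.

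(a) For every $q$, $(1-2\eta)y_q\le\mathbb E\xi_q\le y_q$.

(b) Suppose that $0\le t_q\le y_q$ and $\tau=\sum_qt_q\le1$. The probability that no $q$ with $t_q>0$ is selected is at most $e^{-\tau}+2\eta$.

(c) Suppose that $|b_q|\le h$, $\sum_{q:\,b_q\neq0}y_q\le M$ and $M\ge M_0$. Then $\sum_qb_q\xi_q$ is within $\eta M$ of its mean with probability at least $1-\eta$.

These two lemmas settle the case of small clusters.

**Theorem 4.** Fix $h$ and $\epsilon$. Suppose that every true cluster has at most $h$ points, and that a value $\mathrm{val}(H)\ge0$ is given for each $H\subseteq X$ of size at most $h$. A polynomial-time algorithm makes $O_{h,\epsilon}(|X|)$ queries and returns a partition into sets of size at most $h$ with expected total value at least $(1-\epsilon)\sum_i\mathrm{val}(X_i)$. It need not know the number of clusters.

## 4 Improved Algorithm

We now allow clusters of any size, and assume that an upper bound $K\ge2$ on their number is given.

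Large clusters cannot be rounded by Lemma 3 directly. Instead, we compare each sampled point with its nearest neighbors. Any cluster-mate that is missed lies farther away than all these neighbors. A small set that meets every neighbor list therefore serves the point at least as well as the missed mate would. On average, such a backup center costs at most twice the true center.

Groups of points with an expensive backup are few, and Section 3 handles them almost without loss. The remaining points use their backups with probability about $1/e$. This gives the ratio $(1-1/e)+2/e$.

The procedure opens a few extra centers. To pay for them, we first estimate the number $k$ of centers that are cheap to close, and then keep the surplus below $\epsilon k$.

**Phase 1: reducing the instance.** Compute an $O(1)$-approximate list $A$ of exactly $K$ centers, allowing repetitions. Put $\Phi_A=\Phi(X,A)$, and return $A$ if $\Phi_A=0$.

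Partition $X$ into nearest-center *cells* $Z_a$, $a\in A$. Let $\Delta_a$ be the distance from $a$ to the nearest other member of $A$. The *price* of $a$ is $\pi_a=w(Z_a)\Delta_a^p$. Sort the prices increasingly, put $\pi_{(0)}=0$, and set
$$k=1+\max\{j:j\pi_{(j)}\le\Phi_A\},\qquad\lambda=\Phi_A/k .$$
The $k-1$ smallest prices sum to at most $\Phi_A$, and all other prices exceed $\lambda$.

A cell is *locked* if $\pi_a>\lambda$ and $\Phi(Z_a,a)\le\epsilon^6\lambda$. At most $2k/\epsilon^6$ cells are unlocked. The *core* of a locked cell is $Y_a=\{x\in X:d(x,a)\le\epsilon\Delta_a\}\subseteq Z_a$. Markov's inequality gives
$$w(Z_a\setminus Y_a)\le\epsilon^4w(Z_a).\tag{1}$$
The *default center* $\hat a$ is an optimal single center for $Y_a$. Let $D$ be the set of default centers, and let $X'$ be the set of points outside all cores.

For sufficiently large absolute integers $c_1,c_2$, put
$$\kappa=\frac{c_1k}{\epsilon^6},\quad\nu=\frac{c_2\kappa}{\epsilon^2},\quad M=2\kappa+\nu,\quad h=\frac{12M}{\epsilon k},\quad\eta=\frac{\epsilon k}{9hM},\quad m=\frac{6hM}{\epsilon^2}.$$
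Thus $h$ and $\eta$ depend only on $\epsilon$, while $\kappa,\nu,M,m=O_\epsilon(k)$. Take $\theta$ and $M_0$ from Lemma 3.

Put $u_a=0$ for a locked cell, and $u_a=(\Phi(Z_a,a)+\Phi_A/m)/w(Z_a)$ for a nonempty unlocked cell. For $x\in X'\cap Z_a$ let $\sigma(x)=\phi(x,a)+u_a>0$. Then $\Sigma=\sum_{x\in X'}w_x\sigma(x)\le3\Phi_A$.

Make $N=\Theta_\epsilon(m\ell)$ independent draws from $X'$, choosing $x$ with probability $w_x\sigma(x)/\Sigma$ and giving it weight $\Sigma/(N\sigma(x))$. Merge repeated points by adding their weights, and call the result $S$. If $X'$ is empty, so is $S$. Sums over $S$ always use the new weights, and they are unbiased estimates of sums over $X'$.

The set $I$ of *items* consists of the points of $S$ and the cores. A core $Y_a$ is located at $\hat a$ and has cost $\Phi(Y_a,c)$ at a center $c$. It is represented in all queries by one random point $r_a\in Y_a$, drawn in proportion to weight. We regard the core as belonging to the true cluster of $r_a$.

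**Phase 2: backup centers.** Put $T=\min\{|I|,\lceil6|I|\ln(N+1)/(\epsilon k)\rceil\}$. Query each $x\in S$ against the $T$ items nearest to it. The connected components of the yes answers on $I$ are the *fragments*.

Greedily choose items that meet all these neighbor lists, and let $R$ be the set of their locations. Each choice meets a $T/|I|$ fraction of the remaining lists, so $|R|\le\epsilon k/6+1$.

For $J\subseteq S$, the *backup cost* is $\Phi(J,R)$. A fragment is *light* if it contains no core and has backup cost at most $\epsilon^2\Phi_A/\kappa$. Let $\Lambda$ be the set of points in light fragments, and let $V$ be the set of all other fragments.

**Phase 3: spreading and rounding.** Let $\mathcal C=\mathrm{Cand}(S\cup D)$. A configuration is a pair $q=(c_q,H_q)$ with $c_q\in\mathcal C$, $H_q\subseteq V$ and $|H_q|\le h$. Let $\mathrm{cost}(q)$ be the total cost at $c_q$ of the items in $H_q$. Call $q$ *default* if $H_q$ is one fragment containing exactly one core, and $c_q$ is that core's default center.

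For a guess $b$, let $\Pi_b$ consist of the fractional partitions of $V$ for which there are numbers $t_{xq}$, $x\in\Lambda$, such that
$$\sum_qy_q\le K+\frac{\epsilon k}3,\qquad\sum_{q\text{ not default}}y_q\le M,\qquad0\le t_{xq}\le y_q,\qquad\sum_qt_{xq}=1,$$
$$\sum_qy_q\,\mathrm{cost}(q)+\Big(1-\frac1e\Big)\sum_{x\in\Lambda}\sum_qw_xt_{xq}\,\phi(x,c_q)\le b .$$

For each multiple $b$ of $\epsilon\Phi_A$ in $[0,3\Phi_A]$, run Spread on $\Pi_b$ and, if it succeeds, run Round. For each block left free, draw one configuration containing it according to $y$. Let $C$ consist of $R$ and the centers of all selected and drawn configurations.

If $k<k_0=\max\{6/\epsilon,M_0\}$, replace Phases 2 and 3 by exhaustive search. Among the sets $C\subseteq\mathcal C$ with $|C|\le K$ and $|C\triangle D|\le2\kappa$, take one minimizing
$$\Phi(I,C):=\Phi(S,C)+\sum_a\Phi(Y_a,C).$$

**Phase 4: closing centers.** Discard $C$ if $|C|>K+\epsilon k$. Otherwise reduce it to at most $K$ centers by Lemma 9.

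We repeat the four phases $O(1/\epsilon^2)$ times and return the cheapest solution on $X$, including $A$ among the choices.

**Analysis.** The proofs are in Appendix B. We may assume that $\Phi(P)\le\Phi_A$, since otherwise $A$ is good enough. Also $\Phi_A=O(\Phi(P))$. The first lemma says that the sample does not underestimate any solution that we might output.

**Lemma 5.** With probability at least $1-\epsilon^2$, every nonempty $C\subseteq\mathcal C$ with $|C\triangle D|\le m$ satisfies
$$\Phi(X,C)\le\Phi(I,C)+O(\epsilon)\big(\Phi_A+\Phi(X,C)\big).$$

A *reference solution* assigns a center in $\mathcal C$ to each true cluster. Its cost $B$ charges every item at the center of its true cluster. A true cluster is *plain* if it contains exactly one core and is assigned that core's default center.

**Lemma 6.** With probability at least $3\epsilon/4$ there is a reference solution with $B\le\Phi(P)+O(\epsilon)\Phi_A\le2\Phi_A$ in which at most $\kappa$ clusters are not plain, and these contain at most $\kappa$ cores in total.

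Fix such a solution, and let $B_\Lambda$ be the part of $B$ paid by $\Lambda$.

**Lemma 7.** Under the event of Lemma 6, at most $\nu$ fragments in $V$ contain no core, and
$$\Phi(\Lambda,R)\le B_\Lambda+B+O(\epsilon)\Phi_A .$$
The term $B$ can be omitted if every true cluster has at most $1/\epsilon$ points.

**Lemma 8.** Under the event of Lemma 6, and for $k\ge k_0$, one of the guesses $b$ has the following property. With probability at least $\epsilon/2$, Phase 3 returns $C$ with $|C|\le K+\epsilon k$, $|C\triangle D|\le m$ and
$$\Phi(I,C)\le B+\frac{\Phi(\Lambda,R)-B_\Lambda}e+O(\epsilon)\Phi_A .$$

**Lemma 9.** Any set $C$ of at most $K+\epsilon k$ centers can be reduced to at most $K$ centers in polynomial time, increasing its cost by $O(\epsilon)(\Phi_A+\Phi(X,C))$.

Together these lemmas give the main result.

**Theorem 10.** Fix $\epsilon>0$, and let $P$ be any partition with at most $K$ clusters, where $K$ is given. In both settings, a polynomial-time algorithm makes $O_\epsilon(K\ell^3)$ same-cluster queries and returns a set $C$ of at most $K$ centers such that, with probability at least $0.99$,
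$$\Phi(X,C)\le(1+1/e+\epsilon)\,\Phi(P).$$
If every true cluster has at most $1/\epsilon$ points, the factor is $1+\epsilon$.

*Remark.* For means, the query bound depends on neither the number of points nor the dimension.

## 5 Unknown Number of Clusters

Now let $K$ be the number of true clusters, and suppose that it is not given. The proofs are in Appendix C.

**Theorem 11.** Fix $\epsilon>0$. In both settings there is a polynomial-time algorithm that, with probability at least $0.9$, makes $O_\epsilon(K\ell^5)$ queries and returns at most $(1+\epsilon)K$ centers of cost at most $(1+1/e+\epsilon)\Phi(P)$.

The next theorem shows that the query bound is nearly optimal and that the extra centers are needed. It places no limit on running time.

**Theorem 12.** Suppose that an algorithm is not given $K$ and, with probability at least $2/3$, makes at most $Q(K)$ queries and returns fewer than $2K$ centers within a finite factor of $\Phi(P)$. Then $Q(K)\ge(K-1)/3$ for even $K$. If it must return at most $K$ centers, then $Q(K)\ge\binom K2/3$.

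## A Omitted Proofs in Section 3

### A.1 Proof of Lemma 2

Every fractional partition has $\|z\|^2\le\sum z_{uv}\le h|V|/2$. Let $z$ and $z'$ be consecutive minimizers. Since $z$ is the point of least norm in a convex set containing $z'$,
$$\|z'\|^2\ge\|z\|^2+\|z'-z\|^2 .$$
So the squared norm never decreases, and a no answer that leaves $\Pi$ nonempty increases it by at least $\theta^2$. Each yes answer fixes a new coordinate at $1$. Apart from the last query, there are therefore at most $h|V|/(2\theta^2)$ no answers and $h|V|/2$ yes answers.

In an output, every pair with $z_{uv}\ge\theta$ has been answered yes. This proves the second statement.

Each queried pair has $z_{uv}>0$, so some configuration contains the yes-components of both $u$ and $v$. Hence the yes-components always have size at most $h$. Apply admissibility with $\mathcal B$ equal to these components. The resulting point satisfies every constraint added so far. ∎

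### A.2 Proof of Lemma 3

Ignore configurations with $y_q=0$, and identify each remaining $q$ with its set of blocks. Fix $(t_q)$ as in (b), and *mark* each ring of $q$ independently with probability $t_q/y_q$.

For a set $U$ of blocks, let $g_U(s)$ be the probability that at time $s$ all of $U$ is free and no marked ring has led to a selection. Put $r_{q,U}=y_q(1-s)^{-|q|}$ if $q$ meets $U$, and $r_{q,U}=t_q(1-s)^{-|q|}$ otherwise. Then
$$g_U'=-\sum_qr_{q,U}\,g_{U\cup q},\qquad\sum_qr_{q,U}\le(|U|+1)\eta^{-h}.\tag{2}$$

*An approximate solution.* Define
$$\tau_v=\sum_{q\ni v}t_q,\qquad\rho_v=\frac1{1-s\tau_v}\in[1,1/\eta],\qquad\rho_U=\prod_{v\in U}\rho_v,$$
$$\hat g_U(s)=(1-s)^{|U|}\rho_U\exp\Big(-\int_0^s\sum_qt_q\rho_q\Big)\in(0,1].$$
Its logarithmic derivative is
$$\frac{\hat g_U'}{\hat g_U}=\sum_{v\in U}\sum_{q\ni v}\Big(t_q\rho_v-\frac{y_q}{1-s}\Big)-\sum_qt_q\rho_q .$$
Consider the contribution of each $q$ to $\big(\hat g_U'+\sum_qr_{q,U}\hat g_{U\cup q}\big)/\hat g_U$.

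- If $q\cap U=\emptyset$, the contribution is $0$.
- If $q\cap U=\{v\}$, it is $(\rho_{q\setminus v}-1)\big(y_q/(1-s)-t_q\rho_v\big)$. Its absolute value is at most $\eta^{-h-1}y_q\sum_{u\in q\setminus v}\tau_u$. Summing over $q\ni v$ gives at most $\eta^{-h-1}\theta\sum_u\tau_u\le\eta^{-h-1}h\theta$.
- If $|q\cap U|\ge2$, it is $O_{h,\eta}(y_q)$. These configurations have total $y$-mass at most $|U|^2\theta$.

Thus $\hat g$ satisfies the differential equation in (2) up to an error $O_{h,\eta}(|U|^2\theta)$.

*Stability.* Let $E_j(s)=\max_{|U|\le j}|g_U(s)-\hat g_U(s)|\le1$. Then $E_j(0)=0$, and for $s_0\le s$,
$$E_j(s)\le E_j(s_0)+O_{h,\eta}(j^2\theta)+(j+1)\eta^{-h}\int_{s_0}^sE_{j+h}.$$
Suppose that $s-s_0\le\eta^h/(2h)$. Apply this inequality $i$ times and bound the innermost integrand by $1$. Since $\prod_{r=0}^{i-1}(j+1+rh)\le h^i\,i!\binom{i+j}i$, we get
$$E_j(s)\le O_{h,\eta,i,j}\big(E_{j+ih}(s_0)+\theta\big)+\binom{i+j}i2^{-i}.$$
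The last term tends to $0$ as $i\to\infty$. By induction over the $\lceil2h\eta^{-h}\rceil$ time intervals, $\sup_sE_j(s)=o(1)$ as $\theta\to0$, for each fixed $j$. The convergence is uniform over $y$, $t$ and $V$.

*Part (b).* We have $g_\emptyset(1-\eta)\le e^{-(1-\eta)\tau}+o(1)\le e^{-\tau}+2\eta$ for small $\theta$.

*Part (a).* Taking $t=0$ shows that, for $|U|\le2h$,
$$\Pr[U\text{ is free at time }s]=(1-s)^{|U|}+o(1).\tag{3}$$
Hence
$$\mathbb E\xi_q=\int_0^{1-\eta}y_q(1-s)^{-|q|}\Pr[q\text{ is free at time }s]\,ds=(1-\eta+o(1))\,y_q .$$

*Part (c).* The sum $\sum_qb_q\xi_q$ equals a martingale plus the time integral of
$$\sum_qb_qy_q(1-s)^{-|q|}\mathbf 1[q\text{ is free at time }s].$$
The martingale has variance $\sum_qb_q^2\,\mathbb E\xi_q\le h^2M$. By (3), the indicators of disjoint configurations have covariance $o(1)$. Each configuration meets configurations of total mass at most $h$. So the integrand, and hence its integral, has variance at most $h^2\eta^{-2h}(o(1)M^2+hM)$. Chebyshev's inequality gives (c) for small $\theta$ and large $M_0$. ∎

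### A.3 Proof of Theorem 4

Let $G$ be the value of the greedy packing, which repeatedly takes a most valuable nonempty set disjoint from those already taken. Each true cluster meets a greedy set of at least its own value, and each greedy set meets at most $h$ true clusters. So $\mathrm{val}(P)\le hG$. We may assume that $0<G\le\mathrm{val}(P)$, since otherwise the greedy packing suffices.

Use the nonempty sets of size at most $h$ as configurations, and put $\eta=\epsilon/3$. For each $b=(1+\eta)^jG$ in $[G,hG]$, run Spread and Round on the fractional partitions of value at least $b$. Complete each packing with singletons, and return the best partition, including the greedy one.

The polytope is admissible whenever $b\le\mathrm{val}(P)$, because it contains the indicator of $P$. For the largest such $b$, Lemma 3(a) gives expected value at least $(1-2\eta)\mathrm{val}(P)/(1+\eta)\ge(1-\epsilon)\mathrm{val}(P)$. Lemma 2 bounds the number of queries. ∎

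## B Omitted Proofs in Section 4

### B.1 Proof of Lemma 5

The cores contribute equally to $\Phi(X,C)$ and $\Phi(I,C)$, so we compare $X'$ with $S$.

*Far cells.* In a nonempty unlocked cell, call $x$ *inner* if $\phi(x,a)\le u_a/\epsilon$. Inner points have weight at least $(1-\epsilon)w(Z_a)$. Each draw from the cell has weight at most $3m\,w(Z_a)/N$. By a Chernoff bound, except with probability $m\exp(-\Omega(\epsilon^2N/m))$, the sampled inner points of every such cell have weight at least $(1-2\epsilon)w(Z_a)$.

Call an unlocked cell *far* from $C$ if $\phi(a,C)\ge u_a/\epsilon^3$. Its inner points then satisfy $d(x,a)\le\epsilon\,d(a,C)$. Also $\Phi(Z_a,C)\le(1+3\epsilon)w(Z_a)\phi(a,C)$. Therefore
$$\Phi(S\cap Z_a,C)\ge(1-O(\epsilon))\,\Phi(Z_a,C).\tag{4}$$

*Other cells.* Define $f_C=0$ on far cells, and $f_C(x)=\min\{\phi(x,C),4\sigma(x)/\epsilon^3\}$ elsewhere in $X'$. The truncation has no effect in an unlocked cell that is not far.

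In a locked cell, truncation requires $d(x,C)>2d(x,a)$, and then $\phi(x,C)\le4\phi(a,C)$. By (1), the total loss from truncation is at most
$$4\epsilon^4\sum_aw(Z_a)\phi(a,C)\le8\epsilon^4\big(\Phi_A+\Phi(X,C)\big).\tag{5}$$

Each draw contributes between $0$ and $12\Phi_A/(\epsilon^3N)$ to $\sum_Sw_xf_C(x)$. For fixed $C$, Hoeffding's inequality shows that this sum falls below $\sum_{X'}w_xf_C(x)-\epsilon\Phi_A$ with probability $\exp(-\Omega(\epsilon^8N))$.

For median there are at most $(n+1)^m$ choices of $C$. For means, describe $C$ by the missing default centers and, for each new center, the $1/\epsilon$ draw positions or default centers that it averages. There are $(N+K+1)^{O(m/\epsilon)}$ descriptions. For each, condition on the at most $m/\epsilon$ draws that it uses. This fixes $C$, and Hoeffding's inequality applies to the other draws. Omitting the conditioned draws lowers the mean by at most $12m\Phi_A/(\epsilon^4N)$.

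For a sufficiently large $N=\Theta_\epsilon(m\ell)$, the total failure probability is at most $\epsilon^2$, and every $C$ satisfies $\sum_{X'}w_xf_C(x)\le\sum_Sw_xf_C(x)+2\epsilon\Phi_A$. Combine this with (4) and (5). ∎

### B.2 Proof of Lemma 6

Fix an optimal center for each true cluster, and let $c(x)$ be the center of the cluster of $x$. These *true centers* are counted with multiplicity.

*Counting cells.* Suppose that $\pi_a>\lambda$ and that no true center is at distance less than $\alpha\Delta_a$ from $a$, where $\alpha\le1$. Then
$$\sum_{x\in Z_a}w_x\big(\phi(x,a)+\phi(x,c(x))\big)\ge\alpha^2\lambda/2 .$$
The left sides sum to at most $2\Phi_A=2k\lambda$, so there are at most $4k/\alpha^2$ such cells.

The $K$ open balls of radius $\Delta_a/2$ around the points $a\in A$ are disjoint. Taking $\alpha=1/2$ and adding the $k-1$ cheapest cells, at most $17k$ balls contain no true center. As there are at most $K$ true centers, at most $17k$ balls contain more than one.

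Call a locked cell *regular* if its ball contains exactly one true center $c_a$, and $d(a,c_a)<\epsilon^2\Delta_a$. Only $O(k/\epsilon^4)$ locked cells are irregular. Thus $K-O(k/\epsilon^6)$ cells are regular.

*Moving centers.* Write $W_a=w(Y_a)$. By (1), $W_a\Delta_a^p\ge\lambda/2$. Also $W_a\phi(a,\hat a)\le4\Phi(Y_a,a)\le4\epsilon^6\lambda$, so $d(a,\hat a)\le\epsilon^2\Delta_a$.

For each regular cell, move $c_a$ to $\hat a$, and write $c'(x)$ for the resulting centers. Call $x$ *loyal* if it lies in a regular core $Y_a$ and in the true cluster of $c_a$. Any other point of that cluster is farther than $\epsilon\Delta_a$ from $a$, while its center moves by at most $2\epsilon^2\Delta_a$. Hence
$$d(x,c'(x))=(1\pm O(\epsilon))\,d(x,c(x))\quad\text{for every }x\text{ that is not loyal}.\tag{6}$$

*Expected cost.* Write $\Phi_P(Y)=\sum_{x\in Y}w_x\phi(x,c(x))$. By (6), the points of $S$ have expected cost at most $(1+O(\epsilon))\Phi_P(X')$.

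Consider a regular core $Y_a$. Let $Y^+$ be its loyal points and $Y^-$ the rest. Points of $Y^-$ are at distance at least $\Delta_a/4$ from their true centers, while the core has diameter at most $2\epsilon\Delta_a$.

- If $r_a\in Y^-$, then by (6) the core costs at most $(1+O(\epsilon))W_a\phi(r_a,c(r_a))$.
- If $r_a\in Y^+$, it costs $\Phi(Y_a,\hat a)\le\Phi(Y_a,c_a)\le\Phi_P(Y^+)+O(\epsilon)\Phi_P(Y^-)$.

Its expected cost is therefore at most $(1+O(\epsilon))\Phi_P(Y_a)$.

An irregular core costs at most $(1+\epsilon)W_a\phi(r_a,c'(r_a))+(2/\epsilon)\Phi(Y_a,r_a)$. Since $\mathbb E\,\Phi(Y_a,r_a)\le4\Phi(Y_a,a)$, its expected cost is at most $(1+O(\epsilon))\Phi_P(Y_a)+8\epsilon^5\lambda$. The additive terms sum to $O(\epsilon)\Phi_A$.

The expected total cost is thus at most $\Phi(P)+O(\epsilon)\Phi_A$. By Markov's inequality, the cost is at most $1+\epsilon$ times this bound with probability at least $\epsilon/(1+\epsilon)$.

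*Plain clusters.* For a regular core, $\Pr[r_a\in Y^-]\le32\Phi_P(Y_a)/\lambda$. These probabilities sum to at most $32k$. So, except with probability $32\epsilon^6$, at most $k/\epsilon^6$ regular cores have a representative that is not loyal.

The other regular cores lie in $K-O(k/\epsilon^6)$ distinct true clusters, each assigned the corresponding default center. The remaining $O(k/\epsilon^6)$ cores spoil at most one of these clusters each. Both counting claims follow for large $c_1$.

Finally, give each cluster that is not plain its best center in $\mathcal C$. This costs a factor of at most $1+\epsilon$ by Lemma 1. For means, the lemma applies because $\Phi(Y_a,c)=\Phi(Y_a,\hat a)+W_a\|c-\hat a\|^2$. ∎

### B.3 Proof of Lemma 7

Suppose that $x\in S$ and an item located at $x'$ lie in the same true cluster but in different fragments. That item is not on the neighbor list of $x$, so
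$$\phi(x,R)\le\phi(x,x').\tag{7}$$
In a plain cluster, apply (7) to the core. Every fragment without a core then has backup cost at most its reference cost.

Now take a cluster that is not plain, with sample points $S_i$ of total weight $W>0$ and reference center $c$. Put $\psi(x)=\Phi(S_i,x)/W$. We claim that every $J\subseteq S_i$ satisfies
$$\sum_{x\in J}w_x\psi(x)\le\Phi(J,c)+\Phi(S_i,c).\tag{8}$$
For median this is the triangle inequality. For means, translate $c$ to the origin, and put $v=\sum_Jw_xx$ and $v'=\sum_{S_i\setminus J}w_xx$. The left side equals
$$\Phi(J,c)+\frac{w(J)\Phi(S_i,c)-2\langle v,v+v'\rangle}W .$$
By Cauchy–Schwarz, $-2\langle v,v+v'\rangle\le\|v'\|^2/2\le w(S_i\setminus J)\Phi(S_i,c)$. This proves (8).

Call a fragment without a core *large* if it lies in such a cluster and has weight more than $\epsilon W$. There are at most $\kappa/\epsilon$ large fragments in total. For $x$ in any other fragment of the cluster without a core, (7) gives $(1-\epsilon)\phi(x,R)\le\psi(x)$.

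Let $J$ be any union of fragments that have no core and are not large, and let $B_J$ be its reference cost. Summing over all true clusters gives
$$\Phi(J,R)\le(B_J+B)/(1-\epsilon).\tag{9}$$
The right side is $O(\Phi_A)$, so only $O(\kappa/\epsilon^2)$ of these fragments fail to be light. Adding the large fragments proves the first claim for large $c_2$.

The large light fragments have total backup cost at most $(\kappa/\epsilon)\cdot\epsilon^2\Phi_A/\kappa=\epsilon\Phi_A$. Together with (9), this proves the second claim.

If every true cluster has at most $1/\epsilon$ points, the clusters that are not plain contain at most $\kappa/\epsilon$ light fragments altogether. These cost at most $\epsilon\Phi_A$, so $\Phi(\Lambda,R)\le B_\Lambda+\epsilon\Phi_A$. ∎

### B.4 Proof of Lemma 8

Take the smallest guess $b\ge B-B_\Lambda/e$.

*Admissibility.* Let $\mathcal B$ be as in the definition. Within each true cluster, merge parts of $\mathcal B$ for as long as two of them have total size at most $h$. A cluster with $j\le h$ elements of $V$ ends with one group, taken to be empty if $j=0$. A cluster with $j>h$ ends with at most $1+2j/h$ groups.

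By Lemmas 6 and 7, the values $j\ge2$ sum to at most $2(\nu+\kappa)\le2M$. So there are at most $4M/h=\epsilon k/3$ groups beyond one per cluster.

Pair each group with its reference center and give the resulting configuration mass $1$. Assign each point of $\Lambda$ to a configuration of its own cluster. At most $\kappa+\nu+\epsilon k/3\le M$ of these configurations are not default. The left side of the cost constraint equals $B-B_\Lambda/e$. Hence $\Pi_b$ is admissible, and Spread returns a $\theta$-spread $y\in\Pi_b$.

*Number of centers.* Let $L$ be the number of blocks. The number of selected and drawn configurations is $L+\sum_q(1-|q|)\xi_q$, whereas $\sum_qy_q=L+\sum_q(1-|q|)y_q$. Default configurations have $|q|=1$. By Lemma 3(a) and (c), the two expressions differ by at most $3\eta hM=\epsilon k/3$, except with probability $\eta$. Since $|R|\le\epsilon k/3$, we then have $|C|\le K+\epsilon k$.

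*Distance from $D$.* In expectation, at most $M+hM$ of the selected or drawn configurations are not default, and they serve at most $2hM$ blocks. A default center can be missing from $C$ only if its core lies in one of these blocks. Apart from the at most $\kappa$ cores in clusters that are not plain, each block has at most one core. Therefore
$$\mathbb E|C\triangle D|\le|R|+M+3hM+\kappa\le6hM,$$
and $|C\triangle D|\le m$ except with probability $\epsilon^2$.

*Cost.* By Lemma 3(a), each block is left free with probability at most $2\eta$. So the items in $V$ have expected cost at most $(1+2\eta)\sum_qy_q\,\mathrm{cost}(q)$.

For $x\in\Lambda$ let $\tau(r)=\sum_{q:\,\phi(x,c_q)\le r}t_{xq}$. By convexity, $e^{-\tau}\le1/e+(1-1/e)(1-\tau)$ on $[0,1]$. Since $R\subseteq C$, Lemma 3(b) gives
$$\begin{aligned}\mathbb E\,\phi(x,C)&\le\int_0^{\phi(x,R)}\big(e^{-\tau(r)}+2\eta\big)\,dr\\&\le\Big(\frac1e+2\eta\Big)\phi(x,R)+\Big(1-\frac1e\Big)\sum_qt_{xq}\,\phi(x,c_q).\end{aligned}$$
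Sum over $x$ and use $\Phi(\Lambda,R)=O(\Phi_A)$ to obtain
$$\mathbb E\,\Phi(I,C)\le b+\Phi(\Lambda,R)/e+O(\eta)\Phi_A .$$
The cost is at most $1+\epsilon$ times this bound with probability at least $\epsilon/(1+\epsilon)$. All three conclusions hold together with probability at least $\epsilon/(1+\epsilon)-\eta-\epsilon^2\ge\epsilon/2$. ∎

### B.5 Proof of Lemma 9

Assume that $|C|>K$, so that $k\ge1/\epsilon$. Join each member of $A$ to a nearest other member. Every component of this graph has at most one cycle, so the graph is $3$-colorable. Among the $k-1$ cheapest centers, delete those of the most frequent color. Their nearest neighbors remain. The result $A'$ satisfies
$$|A'|\le K-(k-1)/3,\qquad\Phi(X,A')\le4\Phi_A .$$

Let $C_0\subseteq C$ consist of one nearest center to each member of $A'$. Then $d(x,C_0)\le2d(x,A')+d(x,C)$, so $\Phi(X,C_0)=O(\Phi_A+\Phi(X,C))$.

Charge each center of $C\setminus C_0$ the cost of serving its points by $C_0$. There are at least $|C|-K+(k-1)/3$ such centers. Delete the $|C|-K$ with the smallest charges. They form at most a $6\epsilon$ fraction, so the cost increases by at most $6\epsilon\,\Phi(X,C_0)$. ∎

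### B.6 Proof of Theorem 10

The events of Lemmas 5 and 6 hold together with probability at least $\epsilon/2$. Suppose that they do.

If $k<k_0$, the exhaustive search includes the reference solution, so $\Phi(I,C)\le B$. Otherwise Lemmas 7 and 8 give, with probability at least $\epsilon/2$,
$$\Phi(I,C)\le(1+1/e)B+O(\epsilon)\Phi_A,$$
along with the bounds on $|C|$ and $|C\triangle D|$. The term $B/e$ is absent if all true clusters have at most $1/\epsilon$ points.

Lemma 5 transfers the bound to $X$, and Lemma 9 reduces $C$ to $K$ centers. Since $B\le\Phi(P)+O(\epsilon)\Phi_A$ and $\Phi_A=O(\Phi(P))$, the ratio is $1+1/e+O(\epsilon)$, or $1+O(\epsilon)$ for small clusters. The repetitions raise the success probability to $0.99$, and we rescale $\epsilon$.

For the query count, note that $k\le K+1$, $N=O_\epsilon(k\ell)$ and $|I|\le N+K=O_\epsilon(K\ell)$. Phase 2 therefore makes at most
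$$NT=O_\epsilon\Big(k\ell\cdot\frac{K\ell\log N}k\Big)=O_\epsilon(K\ell^3)$$
queries. By Lemma 2, Phase 3 makes $O_\epsilon(|I|)$ queries, whether or not the events above hold. All programs have polynomial size for fixed $\epsilon$. ∎

## C Omitted Proofs in Section 5

### C.1 Proof of Theorem 11

For $k=2,4,8,\dots$, compute an $O(1)$-approximate solution $A$ with $k$ centers. Draw $O(\epsilon^{-1}\log k)$ independent samples $S$ as in Phase 1, with no locked cells and $m=k$. If $\Phi_A=0$, take $S=X$, which then has at most $k$ points. The proof of Lemma 5 applies unchanged, with $k$ in place of $K$.

Call a sample *good* if the conclusion of Lemma 5 holds and the restriction of $P$ to $S$ costs at most $(1+\epsilon)\Phi(P)$. By unbiasedness and Markov's inequality, each sample is good with probability at least $\epsilon/2$. So some sample at level $k$ is good, except with probability $1/(100k)$.

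Let $K_S\le K$ be the number of true clusters meeting $S$. Compare a uniformly random point of $S$ with all of $S$, and suppose that its cluster has $j$ points in $S$. Then $|S|/j$ has expectation $K_S$. By Hoeffding's inequality, $O_\epsilon(\ell^2\log k)$ trials give an integer $\hat K_S$ with
$$K_S\le\hat K_S\le K_S+\epsilon k/4$$
for all samples of the level, except with probability $1/(100k)$.

Stop at the first level at which every $\hat K_S\le k$. Either $k=2$ or the preceding level did not stop, and in both cases $k\le4K$. Hence $\hat K_S\le(1+\epsilon)K$.

Run the algorithm of Theorem 10 on each $S$ with the bound $\hat K_S$. Replace each center by the best member of $\mathrm{Cand}(S)$ for the sample points that it serves. Return the solution that is cheapest on $X$. For a good sample, with probability at least $0.99$, Lemmas 1 and 5 give
$$\Phi(X,C)\le(1+1/e+O(\epsilon))\Phi(P)+O(\epsilon)\big(\Phi_A+\Phi(X,C)\big).$$
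Since $|C|\le k$, we have $\Phi_A=O(\Phi(X,C))$. The last term is absorbed on the left, and we rescale $\epsilon$.

The failure probabilities sum to less than $0.1$. Level $k$ uses $O_\epsilon(k\ell^5)$ queries, and these bounds form a geometric series. ∎

### C.2 Proof of Theorem 12

Take $K$ distinct points. If every true cluster is a singleton, then $\Phi(P)=0$, so a correct output has at least $K$ centers. Thus, with probability at least $2/3$, an execution that receives only no answers stops within $Q=Q(K)$ queries and returns at least $K$ centers.

Now let the true clusters form a uniformly random perfect matching on the same points. A correct output has fewer than $K$ centers. For fixed random bits, the first $Q$ queries of the all-no execution contain a matched pair with probability at most $Q/(K-1)$. The algorithm therefore errs with probability at least $2/3-Q/(K-1)$, which gives $Q\ge(K-1)/3$.

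For the second claim, let the true clusters be one uniformly random pair and $K-2$ singletons. A correct output again has fewer than $K$ centers. The same argument gives $2/3-Q/\binom K2\le1/3$. ∎
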